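# Saddle-Point Multipliers without a Cantor Part in Continuous Time Programming with Abel Kernels

Claude

*Autonomous unpublished manuscript*

We study concave continuous time programs that satisfy Slater's condition and whose integral constraints are state constraints with a common kernel $(t-s)^{\alpha-1}$, $\alpha>1$. For noninteger $\alpha$ and an entire right-hand side, every saddle-point multiplier is shown to be an integrable function plus countably many impulses in two cases, with no further constraint qualification. These are linear and quadratic programs over a polytope, with constant matrices and smooth costs, and time-independent semialgebraic programs over a compact set, with one integral constraint. The same holds for every $\alpha>1$ for piecewise smooth, strongly concave objectives and smooth constraints, under a pointwise independence condition. The proofs rest on a level set theorem and a Kato-type inequality for fractional derivatives.

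## 1. INTRODUCTION

Singh and Farr [18] studied the following nonlinear form of Bellman's bottleneck problem, whose linear case was treated by Tyndall [19].

CONTINUOUS TIME PROGRAM. Maximize
$$\int_0^T\phi(z(t))\,dt$$
over bounded measurable $z\ge0$, subject to
$$f(z(t))\le c(t)+\int_0^t g(s,t,z(s))\,ds,\qquad 0\le t\le T.$$

Assuming convexity but not differentiability, they asserted that Karlin's constraint qualification gives a bounded saddle-point multiplier [18, Theorem 9]. Their proof represents a functional on $L^\infty$ by a bounded function, and the assertion is false (Theorem 11 below; see also [2] on theorems of the alternative). When a component of $f$ vanishes, the corresponding constraint is a state constraint, and separation produces only a measure.

A measure consists of a density, atoms, and a singular continuous or *Cantor* part. The first two are price rates and lump-sum prices. A saddle-point criterion in these terms is available only if the third can be excluded.

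Such results are known when the constraint can be differentiated an integer number of times. Pullan [12] and Shindin and Weiss [17] found dual solutions made of densities and impulses for classes of linear programs with constant kernels. Hager [9] proved Lipschitz regularity for first-order state constraints under coercivity and linear independence, and Bonnans and de la Vega [4] extended this to integral equations. Bonnans, de la Vega and Dupuis [5] treated smooth kernels and higher integer orders. Robbins [13] showed that contact points can accumulate at order three. For kernels of noninteger order, Moon [11] proved a maximum principle whose multipliers are general measures.

At noninteger order the optimality system is nonlocal, and the question is related to the existence of fractal equilibrium measures in potential theory. There, Balagué, Carrillo, Laurent and Raoul [3] bounded the dimension of such measures from below. Carrillo and Shu [8] excluded fractal behavior on the line for certain power laws, and constructed a Cantor steady state for another kernel. These results concern a single positive measure and its linear potential.

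This paper excludes the Cantor part for systems of state constraints with the kernel $(t-s)^{\alpha-1}$, for one common real order $\alpha>1$. Slater's condition is assumed. We treat three classes of programs:

1. Linear and concave quadratic programs over a polytope, with constant matrices and smooth costs (Theorem 7).
2. Time-independent semialgebraic programs over a compact set, with one state constraint (Theorem 8).
3. Programs with a piecewise smooth, strongly concave objective and smooth constraints (Theorem 9).

In the first two classes, $\alpha$ is noninteger and $c$ is entire, and neither coercivity nor independence of gradients is needed. In the third, an independence condition is needed, but not strict complementarity. Theorem 10 is the resulting saddle-point criterion. Theorem 11 shows that Cantor multipliers appear when several of the hypotheses are relaxed.

The main tools are Theorems 3 and 4, which concern signed measures. Theorem 3 extends to every real order $\alpha>1$ the classical fact that the Cantor part of the derivative of a function of bounded variation does not charge its level sets [1, Proposition 3.92]. Theorem 4 is a one-dimensional, higher-order relative of Kato's inequality for measures [7].

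## 2. SUFFICIENT OPTIMALITY CRITERIA

Fix $\alpha>1$. Put $k(x)=x^{\alpha-1}/\Gamma(\alpha)$ for $x>0$ and $k(x)=0$ otherwise. For a measure or function $\lambda$, write
$$I_+\lambda(t)=\int k(t-s)\,d\lambda(s),\qquad I_-\lambda(t)=\int k(\tau-t)\,d\lambda(\tau).$$
Functions on $[0,T]$ are extended by zero. A prime on a vector or matrix denotes transposition, *smooth* means $C^\infty$, and $\lambda^c$ is the Cantor part of $\lambda$.

MAXIMIZATION PROBLEM (MP). Maximize
$$l(z)=\int_0^T\phi(t,z(t))\,dt$$
subject to
$$u_z(t)=c(t)+\int_0^t k(t-s)\,h(s,z(s))\,ds\ge0,\qquad 0\le t\le T,$$
$$z(t)\in Z(t)=\{z\in R^n: f(t,z)\le0\}\quad\text{a.e.}$$

Here $c$ and $h$ have $m$ components and all data are continuous. The functions $\phi,h$ are concave in $z$, and $f$ is convex in $z$. Sign constraints are included in $f$. A bounded measurable $z$ with $z(t)\in Z(t)$ a.e. is called *admissible*.

SLATER'S CONDITION. For some admissible $z$, every component of $u_z$ is positive on $[0,T]$.

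This condition implies $c(0)>0$. For a nonnegative $R^m$-valued measure $\mu$ on $[0,T]$, let $L(z,\mu)=l(z)+\int u_z'\,d\mu$.

MEASURE SADDLE-POINT PROBLEM (MSP). Find an admissible $\bar z$ and $\mu\ge0$ such that
$$L(z,\mu)\le L(\bar z,\mu)\le L(\bar z,\tilde\mu)$$
for all admissible $z$ and all $\tilde\mu\ge0$. We then call $\mu$ a *multiplier* of $\bar z$.

IMPULSE SADDLE-POINT PROBLEM (ISP). Solve MSP with
$$\mu=r(t)\,dt+\sum_j b_j\delta_{t_j},\qquad 0\le r\in L^1,\quad b_j\ge0,\quad \sum_j|b_j|<\infty .$$

The next theorem is standard. It follows from [10, Sections 8.3 and 8.4], Fubini's theorem, and the interchange of maximization and integration [15, Theorem 14.60].

**THEOREM 1.** *An admissible $\bar z$ and $\mu\ge0$ solve MSP if and only if, with $u=u_{\bar z}$ and $p=I_-\mu$,*

(i) *$u\ge0$, and each $\mu_i$ is carried by $\{u_i=0\}$;*

(ii) *for almost every $t$, $\bar z(t)$ maximizes $\phi(t,\cdot)+p(t)'h(t,\cdot)$ over $Z(t)$.*

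*In that case $\bar z$ solves MP. Under Slater's condition, every solution of MP has a multiplier.*

Since $\alpha>1$, the function $p$ is continuous.

## 3. CANTOR PARTS OF FRACTIONAL DERIVATIVES

Let $M=\lceil\alpha\rceil$. Let $D_+$ and $D=D_-$ be the fractional derivatives inverse to $I_+$ and $I_-$; see [16]. They are mutually adjoint convolution operators with symbols $(\pm i\xi)^\alpha$, and $DD_+$ has symbol $|\xi|^{2\alpha}$. Off the origin, their kernels are constant multiples of $x_\pm^{-1-\alpha}$ and $|x|^{-1-2\alpha}$. Thus these operators, like $I_\pm$, preserve local smoothness.

Let $\mathcal B$ be the class of compactly supported continuous functions $w$ on $R$ for which $Dw$ is a finite signed measure. For such $w$, the support of $Dw$ is bounded above, $w=I_-Dw$, and $w\in C^{M-2}$.

We often use a consequence of Rolle's theorem: if a $C^j$ function vanishes on a set, then its derivatives up to order $j$ vanish at every accumulation point of that set.

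Part (i) of the following lemma is a form of Bony's paralinearization [6]. Part (ii) is the usual convexity inequality for a Markov generator.

**LEMMA 2.** (i) *Let $y=I_-\lambda$, where $\lambda$ is a finite vector measure with support bounded above. Let $\Psi(t,y)$ be smooth and vanish for $t$ outside a compact set. Then $w=\Psi(\cdot,y)$ belongs to $\mathcal B$, and*
$$Dw-\Psi_y(\cdot,y)\lambda\in L^1 .$$

(ii) *If $\alpha<2$, the components of $Y$ belong to $\mathcal B$, and $F$ is convex and Lipschitz, then $F(Y)-F(0)\in\mathcal B$.*

*Proof.* (i) Work on a bounded open interval $U$ containing the $t$-support of $\Psi$. We may assume that $\lambda$ has compact support. Fix $0<\gamma<\min(1,\alpha-1)$ and a smooth $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<r\le1$, put
$$k_r(x)=k(x)\zeta(x/r),\qquad y_r(t)=\int k_r(\tau-t)\,d\lambda(\tau),\qquad A(\tau)=\Psi_y(\tau,y(\tau)),$$
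$$S=w-I_-(A\lambda),\qquad S_r(t)=\Psi(t,y_r(t))-\int k_r(\tau-t)A(\tau)\,d\lambda(\tau).$$

Write $X=r+|\tau-t|$. The function $y$ is locally Hölder continuous with exponent $\gamma$, and $|y-y_r|\le Cr^\gamma$. Hence $|\Psi_y(t,\eta)-A(\tau)|\le CX^\gamma$ for $\eta$ between $y_r(t)$ and $y(t)$. By the mean value theorem,
$$|S-S_r|(t)\le Cr^\gamma\int|k-k_r|(\tau-t)\,d|\lambda|(\tau).$$

The derivative $S_r^{(M+1)}$ contains the term
$$\pm\int k_r^{(M+1)}(\tau-t)\,[\Psi_y(t,y_r(t))-A(\tau)]\,d\lambda(\tau).$$
Its other terms are bounded multiples of products, possibly empty, of derivatives $y_r^{(j_i)}$ with $1\le j_i\le M$ and $\sum j_i\le M+1$. We have
$$|y_r^{(j)}|\le C\int X^{-(j+1-\alpha)_+}d|\lambda|,\qquad \sum_i(j_i+1-\alpha)_+\le M+2-\alpha-\gamma .$$
By Hölder's inequality, every term is bounded by $C+C\int X^{\alpha+\gamma-M-2}d|\lambda|$. Therefore
$$\|S-S_r\|_{L^1(U)}\le Cr^{\alpha+\gamma},\qquad \|S_r^{(M+1)}\|_{L^1(U)}\le Cr^{\alpha+\gamma-M-1}.$$

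For $\chi\in C_c^\infty(U)$, the function $\sigma_r=\chi(S_{r/2}-S_r)$ obeys the same two bounds, the intermediate derivatives being controlled by interpolation. Marchaud's formula, or the Landau–Kolmogorov inequality for integer $\alpha$, gives
$$\|D\sigma_r\|_1\le C\|\sigma_r\|_1^{1-\alpha/(M+1)}\|\sigma_r^{(M+1)}\|_1^{\alpha/(M+1)}\le Cr^\gamma .$$
Summing over dyadic $r$ gives $D(\chi S)\in L^1$. Thus $Dw-A\lambda=DS$ is locally integrable in $U$. Away from the support of $w$, $Dw$ is smooth and $O(|t|^{-1-\alpha})$. This proves (i).

(ii) For $1<\alpha<2$ we have $\Gamma(-\alpha)>0$ and, for smooth compactly supported $w$,
$$Dw(t)=\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{w(t+r)-w(t)-rw'(t)}{r^{1+\alpha}}\,dr .$$
For smooth $F$ and $Y$, convexity therefore gives $D[F(Y)-F(0)]\ge\nabla F(Y)\cdot DY$. Mollifying both, we obtain in general
$$D[F(Y)-F(0)]\ge-\operatorname{Lip}(F)\,|DY|.$$
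A distribution bounded below by a measure is a measure, and this one is finite by its decay at infinity. ∎

**THEOREM 3 (Level sets).** *If $w\in\mathcal B$, then $|(Dw)^c|(\{w=0\})=0$.*

*Proof.* Put $\lambda=Dw$. The function $w^{(M-2)}$ vanishes at all nonisolated zeros of $w$, and its derivative of order $\alpha-M+2$ is $\pm\lambda$. We may therefore assume $1<\alpha\le2$.

It suffices to find $0\le\rho\in L^1$ such that
$$|\lambda([a,b))|\le\int_a^b\rho \tag{1}$$
for all zeros $a<b$ of $w$ outside a fixed countable set. Indeed, by one-sided differentiation of measures on the line, for $|\lambda^c|$-almost every $a$,
$$|\lambda([a,b))|\Big/\int_a^b(1+\rho)\longrightarrow\infty\qquad(b\downarrow a).$$
All but countably many points of any subset of $R$ are limits from the right of that subset, so (1) implies the theorem.

If $\alpha=2$, then $\lambda=w''$, and $w'$ vanishes at each nonisolated zero that is not an atom of $\lambda$. Thus (1) holds with $\rho=0$.

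Let $\alpha<2$, and reverse time so that $w=I_+\lambda$. Put
$$\omega(x)=x_+^{1-\alpha}/\Gamma(2-\alpha),\qquad W=\omega*|w|.$$
On $(0,\infty)$, $\omega'$ is negative, and $\omega''$ is positive and decreasing. We have $(\omega*w)''=\lambda$. By Lemma 2(ii), $\tilde\lambda=W''$ is also a finite measure.

Let $b$ be a zero of $w$. Dominated convergence in
$$w(b-\delta)=\int_{\tau<b}[k(b-\delta-\tau)-k(b-\tau)]\,d\lambda(\tau)$$
gives $w(b-\delta)=o(\delta^{\alpha-1})$. Hence the range $x>b-2\delta$ contributes $o(1)$ to the left difference quotients of $W$ and $\omega*w$ at $b$. Applied to $W$, Fatou's lemma shows that $\int_{x<b}|w(x)||\omega'(b-x)|\,dx$ is finite. Dominated convergence then gives
$$W'(b-)=\int_{x<b}|w(x)|\,\omega'(b-x)\,dx,\qquad \lambda((-\infty,b))=\int_{x<b}w(x)\,\omega'(b-x)\,dx. \tag{2}$$

For zeros $a<b$, integration by parts and (2) yield
$$\begin{aligned}
\int_{(a,b)}\frac{\tau-a}{b-a}\,d\tilde\lambda(\tau)
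&=W'(b-)-\frac{W(b)-W(a)}{b-a}\\
&\le\int_a^b|w(x)|\,\omega'(b-x)\,dx+\int_{x<a}|w(x)|\int_a^b\frac{\tau-a}{b-a}\,\omega''(\tau-x)\,d\tau\,dx .
\end{aligned}$$
Since $\omega''$ decreases, the inner integral is at most $\frac12\int_a^b\omega''(\tau-x)\,d\tau$.

Sum this inequality over consecutive points of a finite set of zeros $b_0<\dots<b_q$, chosen so that $\operatorname{supp}w\subset[b_0,b_q]$. For $b_{i-1}<x<b_i$, the total coefficient of $|w(x)|$ is at most
$$\omega'(b_i-x)+\tfrac12\int_{b_i}^\infty\omega''(\tau-x)\,d\tau=-\tfrac12|\omega'(b_i-x)|.$$
Let $d(x)$ be the distance from $x$ to the next zero on its right. Enlarge the finite set so that it eventually contains the right endpoint of each component of $\{w\ne0\}$. Monotone convergence gives the Hardy inequality
$$\int|w(x)|\,|\omega'(d(x))|\,dx\le2|\tilde\lambda|(R), \tag{3}$$
where the integrand is zero on $\{w=0\}$.

By the second formula in (2), inequality (1) holds with
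$$\rho(\tau)=|w(\tau)|\,|\omega'(d(\tau))|+\int_{x+d(x)\le\tau}|w(x)|\,\omega''(\tau-x)\,dx .$$
The integral of $\rho$ is twice the left side of (3), so it is finite. ∎

The next proof uses the sign of a high derivative of the kernel in a gap, a device familiar in potential theory (compare [8]). We combine it with a sum over gaps of Marcinkiewicz type.

**THEOREM 4.** *Let $\alpha$ be noninteger, let $v\in\mathcal B$, and let $V$ be smooth on an open interval $U$. Suppose that*
$$u=I_+(v+e)+V\ge0\quad\text{on }U,$$
*where $e$ is measurable and $|e|\le|w_1|+\dots+|w_q|$ with $w_j\in\mathcal B$. If $\alpha<2$, assume $q=0$, so that $e=0$. Then $(Dv)^c\le0$ on*
$$E=\{t\in U: u(t)=w_1(t)=\dots=w_q(t)=0\}.$$

*Proof.* Put $\nu=Dv$, $\lambda_j=Dw_j$ and $\beta=2M+1-2\alpha$, so that $1<\beta<3$. Since $v+e$ is bounded, $u\in C^{M-1}(U)$.

*Step 1. A functional on an interval.* Define
$$\Lambda F=\frac{(-1)^M}{(2M)!}\int_0^1x^M(1-x)^MF^{(2M)}(x)\,dx .$$
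Integration by parts writes $\Lambda F$ as $\int_0^1F$ plus a linear combination of the values $F^{(j)}(0)$ and $F^{(j)}(1)$ with $j<M$. This extends $\Lambda$ to $C^{M-1}$.

The function $\kappa(s)=\Lambda[k(\cdot-s)]$ is locally integrable, vanishes for $s>1$, and is $O(|s|^{\alpha-1-2M})$ as $s\to-\infty$. Put $K=I_+\kappa$. By Fubini's theorem,
$$\Lambda[I_+(v+e)]=\int K\,d\nu+\int\kappa e\,ds. \tag{4}$$

Let $G$ be the Riesz kernel
$$G(x)=\frac{|x|^{2\alpha-1}}{2\Gamma(2\alpha)\cos\pi\alpha},$$
replaced by $(-1)^{\alpha+1/2}x^{2\alpha-1}\log|x|/(\pi\Gamma(2\alpha))$ when $2\alpha$ is an odd integer. Its Fourier transform is $|\xi|^{-2\alpha}$ off the origin. Thus $K(\tau)-\Lambda[G(\cdot-\tau)]$ is a polynomial. Both terms tend to zero as $\tau\to-\infty$, so they are equal.

Now $G\in C^{M-1}$, and differentiation gives
$$(-1)^MG^{(2M)}(x)=-\pi^{-1}\Gamma(\beta)\sin(\pi(M-\alpha))\,|x|^{-\beta}<0\qquad(x\ne0).$$
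Consequently $K$ is continuous, and for some $c_0>0$,
$$|K(\tau)|\le C(1+|\tau|)^{-\beta}\ \text{ on }R,\qquad K(\tau)\le-c_0(1+|\tau|)^{-\beta}\ \text{ off }(0,1). \tag{5}$$

*Step 2. The perturbation.* This step is needed only for $\alpha>2$, so $M\ge3$. Let $\Pi$ be Hermite interpolation by polynomials of degree at most $M$, with the node $0$ taken $M-1$ times and the node $1$ taken twice. It uses derivatives of order at most $M-2$. If $0$ and $1$ are accumulation points of zeros of $w\in\mathcal B$, then $\Pi w=0$. Hence
$$w(s)=\int P(s,\tau)\,d(Dw)(\tau),\qquad P(\cdot,\tau)=k(\tau-\cdot)-\Pi[k(\tau-\cdot)].$$
Newton's interpolation formula and its remainder give
$$|P(s,\tau)|\le C\begin{cases}(1+|s|)^M,&|\tau|\le4,\\ (1+|s|)^{M+1}|\tau|^{\alpha-2-M},&|\tau|>4,\ |s|\le|\tau|/2,\\ |s|^M|\tau|^{\alpha-1-M},&|\tau|>4,\ |s|>|\tau|/2.\end{cases}$$
Using the decay of $\kappa$ and $M-1<\alpha<M$, we obtain
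$$\int|\kappa w|\,ds+\int_0^1|w|\,ds\le C\int(1+|\tau|)^{-\beta}\,d|Dw|(\tau). \tag{6}$$

*Step 3. Summation over gaps.* Put $\sigma=\nu^-+\sum_j|\lambda_j|$. Let $J=(a,a+\ell)$ lie in a fixed compact subinterval of $U$, with both endpoints accumulation points of $E$. Write
$$\pi_J(\tau)=(1+|\tau-a|/\ell)^{-\beta}.$$
Apply $\Lambda$ to $u(a+\ell\,\cdot)$. The boundary terms vanish, so (4)–(6), after rescaling, give
$$\ell^{-2\alpha}\int_Ju+c_0\int\pi_J\,d\nu^+\le C_0\,\nu^+(J)+C_0\int\pi_J\,d\sigma+C\ell^\beta. \tag{7}$$
The constants $c_0$ and $C_0$ depend only on $\alpha$. The last term comes from $V$.

Suppose that the restriction of $(\nu^c)^+$ to $E$ is nonzero. By Theorem 3 it is singular to $\sigma$. Differentiation of measures, Egorov's theorem and inner regularity then give $r_0>0$ and a compact Lebesgue null set $N\subset E$ with these properties:

- $\nu^+(N)>0=\sigma(N)$;
- $N$ contains no atom of $\nu$ and no isolated point of $E$;
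- $\sigma([a-r,a+r])\le\dfrac{c_0}{2C_0}\,\nu^+([a-r,a+r])$ for $a\in N$ and $r\le r_0$.

Let $J$ run over the bounded components of $R\setminus N$. Each $\pi_J$ is a decreasing function of the distance from a point of $N$. Integration over its level sets gives
$$C_0\int\pi_J\,d\sigma\le\frac{c_0}2\int\pi_J\,d\nu^++C\ell_J^\beta .$$
Insert this in (7). Since $u\ge0$, the gaps are disjoint and $\beta>1$, we find
$$\sum_J\Big(\ell_J^{-2\alpha}\int_Ju+\int\pi_J\,d(\nu^++\sigma)\Big)<\infty. \tag{8}$$
By (6), also $\sum_J\ell_J^{-\alpha}\int_J|e|<\infty$.

By (8), $\sum_J\pi_J(y)<\infty$ for $\nu^+$-almost every $y\in N$. If such a point is not an endpoint of a gap, then $\inf_J\operatorname{dist}(y,J)/\ell_J>0$. Hence there are $\delta>0$ and a compact set $N_1\subset N\cap U_1$, where $U_1=(\min N,\max N)$, such that
$$\nu(N_1)>0,\qquad \operatorname{dist}(J,N_1)\ge\delta\ell_J\quad\text{for every }J.$$
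With $d(x)=\operatorname{dist}(x,N_1)$, it follows that
$$\int_{U_1}u\,d^{-2\alpha}\,dx+\int_R|e|\,d^{-\alpha}\,dx<\infty. \tag{9}$$

*Step 4. Removal of $N_1$.* Choose smooth $\eta_r$ with $0\le\eta_r\le1$, equal to $1$ on $N_1$, supported in $\{d\le r\}$, and with $|\eta_r^{(j)}|\le C_jr^{-j}$. Then
$$|D_+\eta_r|\le Cd^{-\alpha},\qquad |DD_+\eta_r|\le Cd^{-2\alpha}.$$
These bounds follow by scaling where $d\le2r$, and from the kernels where $d>2r$. Since $N_1$ is null, both functions tend to zero off $N_1$ as $r\to0$.

Take $\chi\in C_c^\infty(U_1)$ equal to $1$ near $N_1$. The distribution $v+e-D_+(\chi u)$ is smooth near $N_1$ and decays at infinity. Hence its image under $D$ is smooth near $N_1$, and
$$\int\eta_r\,d\nu=\int\chi u\,DD_+\eta_r\,dx-\int e\,D_+\eta_r\,dx+o(1).$$
By (9) and dominated convergence, the right side tends to zero. The left side tends to $\nu(N_1)>0$, a contradiction. ∎

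Call a function *piecewise smooth* if it is continuous and agrees at each point with one of finitely many smooth functions, its *pieces*.

**THEOREM 5.** *Let $\alpha>1$, and let $p=I_-\mu$ for a compactly supported vector measure $\mu$. Let $F(t,q)$ be real valued and piecewise smooth near $(t_0,p(t_0))$, with pieces $F_j$. Let $v$ be bounded and measurable with compact support. Suppose that, near $t_0$,*
$$v=F(\cdot,p)\ \text{a.e.},\qquad u-I_+v\ \text{is smooth},\qquad u\ge0 .$$
*Then, near $t_0$, the measure $\partial_qF_j(\cdot,p)\,\mu^c$ is nonpositive on*
$$E_j=\{u=0,\ F(\cdot,p)=F_j(\cdot,p)\}.$$

*Proof.* Take a cutoff $\chi$ with small support, equal to $1$ near $t_0$. We may replace $v$ by $\chi F(\cdot,p)$. By Lemma 2(i), $v_j=\chi F_j(\cdot,p)$ belongs to $\mathcal B$, and near $t_0$ the measure in the statement is $(Dv_j)^c$.

Suppose that $\alpha$ is an integer. Then $u^{(\alpha)}=v+V$ with $V$ smooth, so $v_j+V$ vanishes at the accumulation points of $E_j$. Theorem 3 gives $(Dv_j)^c=0$ on $E_j$.

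Suppose that $\alpha<2$. A continuous selection of finitely many differences of convex functions on an open convex set is again such a difference [20, Lemma 4.8]. Thus $F$ is locally a difference of Lipschitz convex functions. Applying Lemma 2 to a cutoff of $(t,p(t))$ gives $v\in\mathcal B$. Theorem 3, applied to $v-v_j$, gives $(Dv_j)^c=(Dv)^c$ on $E_j$. This is nonpositive by Theorem 4.

Finally, suppose that $\alpha>2$ is noninteger. Partition $E_j$ according to the index set $S(t)=\{i:v_i(t)=v(t)\}$. Near a point with index set $S$, continuity gives
$$|v-v_j|\le\sum_{i\in S}|v_i-v_j|.$$
After a further cutoff, Theorem 4 applies to $v_j$, with $e=v-v_j$ and $w_i=v_i-v_j$. It proves the assertion at the nearby points of $E_j$ with index set $S$. Countably many such neighborhoods cover each part of the partition. ∎

## 4. NECESSARY OPTIMALITY CRITERIA

Throughout this section, Slater's condition holds. In Lemma 6 and Theorems 7–9, $\bar z$ solves MP, $\mu$ is any multiplier of $\bar z$, $u=u_{\bar z}$ and $p=I_-\mu$. Write
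$$\mu^c=\theta(t)\,|\mu^c|,\qquad |\mu^c|=\sum_i\mu_i^c .$$
For $|\mu^c|$-almost every $t$, the vector $\theta(t)$ is nonnegative and nonzero, and $\theta_i(t)=0$ whenever $u_i(t)>0$.

Our first two results use the following assumption.

A1. The order $\alpha>1$ is not an integer, and the components of $c$ are restrictions of entire functions, for example polynomials.

Under A1, the memory of the kernel takes the place of a constraint qualification.

**LEMMA 6.** *Assume A1, and let $\theta\ge0$ be a nonzero vector. If $\theta'h(t,\bar z(t))$ is a.e. constant on an interval $(t_1,t_2)\subset(0,T)$, then the zeros of $\theta'u$ in that interval are isolated.*

*Proof.* Let $\gamma$ be the constant. On $(t_1,t_2)$,
$$\theta'u(t)=\theta'c(t)+\frac{\gamma t^\alpha}{\Gamma(\alpha+1)}+\int_0^{t_1}k(t-s)\,[\theta'h(s,\bar z(s))-\gamma]\,ds .$$
By the binomial series, the right side equals $\theta'c(t)+t^\alpha A(t)$, where $A$ is holomorphic and single valued on $|t|>t_1$. If there is a nonisolated zero, this expression vanishes on $(t_1,\infty)$.

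Continuation around a large circle multiplies $t^\alpha$ by $e^{2\pi i\alpha}\ne1$. Hence $A=0$ and $\theta'c=0$. This contradicts $c(0)>0$. ∎

**THEOREM 7.** *Assume A1. Let $Z(t)=Z$ be a polytope, and let*
$$\phi(t,z)=a(t)'z-\tfrac12z'Qz,\qquad h(t,z)=Bz,$$
*where $a$ is smooth, $B$ is any constant matrix, and $Q$ is constant, symmetric and positive semidefinite, possibly zero. Then $\mu^c=0$.*

*Proof.* Put
$$y(t)=a(t)+B'p(t),\qquad \psi(y)=\max_{z\in Z}\,(y'z-\tfrac12z'Qz).$$
By Theorem 1, $\bar z(t)\in\partial\psi(y(t))$ a.e. The function $\psi$ is finite, convex and piecewise linear-quadratic [15, Theorem 11.14]. Thus $R^n$ is a finite union of full-dimensional closed polyhedra $P_j$, on each of which $\psi$ agrees with a quadratic $\psi_j$ whose Hessian $Q_j$ is positive semidefinite.

Consider the hyperplanes spanned by the facets of the $P_j$. Let $\mathcal L(y)$ be the space of directions parallel to all such hyperplanes that contain $y$. Apply Lemma 2 and Theorem 3 to the affine equation of each hyperplane, evaluated along $y(t)$ and multiplied by a cutoff. This gives $B'\theta(t)\in\mathcal L(y(t))$ for $|\mu^c|$-almost every $t$. Hence, almost everywhere, $\theta(t)$ belongs to the cone
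$$C(t)=\{\theta\ge0:\ \theta'u(t)=0,\ B'\theta\in\mathcal L(y(t))\}.$$
Only finitely many such cones occur, and each is finitely generated.

Fix $t_0\in(0,T)$ and $\theta\in C(t_0)$, and put $d=B'\theta$. Every $P_j$ that meets a small neighborhood of $y(t_0)$ contains $y(t_0)$, and is locally invariant under translation along $d$. In that neighborhood, $\psi$ therefore has a two-sided derivative
$$\partial_d\psi(y)=d'\nabla\psi_j(y)\qquad(y\in P_j).$$
This function is continuous and piecewise affine. Since $\bar z(t)\in\partial\psi(y(t))$,
$$\theta'B\bar z(t)=\partial_d\psi(y(t))\quad\text{a.e. near }t_0. \tag{10}$$

Apply Theorem 5 to $\theta'u$. For $|\mu^c|$-almost every $t$ near $t_0$ with $C(t)=C(t_0)$, it gives
$$\theta'BQ_jB'\theta(t)\le0\quad\text{whenever }y(t)\in P_j .$$
Do this for a finite set of generators of each cone, and use a countable covering. For $|\mu^c|$-almost every $t$, the inequality then holds for all $\theta\in C(t)$. Taking $\theta=\theta(t)$ and using positive semidefiniteness, we get
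$$Q_jB'\theta(t)=0\quad\text{whenever }y(t)\in P_j. \tag{11}$$

Suppose $\mu^c\ne0$. Each of the finitely many sets $\{t:u_i(t)=0\text{ for all }i\in I\}$ has at most countably many isolated points. We can thus choose $t_0\in(0,T)$ satisfying (11), with $0\ne\theta(t_0)\in C(t_0)$, such that $t_0$ is a nonisolated zero of $\theta(t_0)'u$. By (10) and (11), $\theta(t_0)'B\bar z$ is a.e. constant near $t_0$. This contradicts Lemma 6. ∎

*Remark.* Theorem 7 remains true if the $h_i(z)$ are concave and piecewise linear, and if a concave piecewise linear function of $z$ is added to $\phi$. Introduce one bounded hypograph variable for each such function. Since $p\ge0$, the measure $\mu$ remains a multiplier.

**THEOREM 8.** *Assume A1 and $m=1$. Let $\phi$, $h$ and $Z$ be semialgebraic and independent of $t$, with $Z$ compact. Then $\mu^c=0$.*

*Proof.* The function $H(q)=\max_Z(\phi+qh)$ is convex and semialgebraic, and $h(\bar z(t))\in\partial H(p(t))$ a.e. There is a finite set $A$ such that, on each component of $R\setminus A$, $H$ is smooth and either $H''>0$ or $H''\equiv0$. Lemma 2 and Theorem 3 give $\mu^c(\{p\in A\})=0$.

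Let $t_0\in(0,T)$ with $p(t_0)\notin A$. If $H''(p(t_0))>0$, Theorem 5 gives $H''(p)\mu^c\le0$ on $\{u=0\}$ near $t_0$. Otherwise $h(\bar z)$ is a.e. constant near $t_0$, and Lemma 6 shows that $\{u=0\}$ is countable there. In both cases $\mu^c$ vanishes near $t_0$. ∎

For nonlinear time-dependent programs with several constraints, we replace A1 by the following assumption.

A2. The functions $c,h,f$ are smooth for $0<t<T$. The objective is $\phi=\min_j\phi_j$, where the finitely many $\phi_j$ are smooth and have negative definite Hessians in $z$.

REGULARITY CONDITION. A time $t_0\in(0,T)$ is *regular* if a representative of $\bar z$ is continuous at $t_0$, and the following hold at $(t_0,\bar z(t_0))$. All gradients are taken in $z$, and $j_0$ is an index with $\phi_{j_0}=\phi$.

(a) The vectors $\nabla f_i$ with $f_i=0$, together with the vectors $\nabla\phi_j-\nabla\phi_{j_0}$ with $\phi_j=\phi$ and $j\ne j_0$, are linearly independent.

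(b) Their span contains no convex combination of the vectors $\nabla h_i$ with $u_i(t_0)=0$.

**THEOREM 9.** *Let $\alpha>1$ be any real number, and assume A2. Then $\mu^c$ vanishes in a neighborhood of every regular time.*

*Proof.* Let $t_0$ be regular. Consider the finite-dimensional program with parameters $(t,q)$:
$$\text{maximize }\ \zeta+q'h(t,z)\quad\text{subject to }\ \zeta\le\phi_j(t,z),\ \ f(t,z)\le0 .$$
For almost every $t$ and $q=p(t)$, it is solved by $(\bar z(t),\phi(t,\bar z(t)))$. By (a), Kuhn–Tucker multipliers exist at these times near $t_0$. As $t\to t_0$, they converge to multipliers at $t_0$.

At this base point, the active gradients are independent and the $z$-Hessian $W$ of the Lagrangian is negative definite. At least one constraint $\zeta\le\phi_j$ has a positive multiplier, so the strong second-order sufficient condition holds. These two conditions give a locally unique Kuhn–Tucker point that depends continuously on $(t,q)$ [14, Theorems 2.1 and 4.1]. Its $z$-component satisfies $z(t,p(t))=\bar z(t)$ a.e. near $t_0$.

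Let $S$ be a set of constraints active at the base point that includes all those with positive multiplier. Treat the constraints in $S$ as equalities and omit the others. By the implicit function theorem, the resulting Lagrange system has a smooth local solution $z^S(t,q)$. At each nearby parameter, $z(t,q)$ is one of these solutions. Thus
$$F(t,q)=h(t,z(t,q))$$
is piecewise smooth, with pieces $F^S(t,q)=h(t,z^S(t,q))$.

Let $\theta\ge0$ be nonzero and supported on $\{i:u_i(t_0)=0\}$. Put $\delta z=(\partial_qz^S)\theta$ at the base point. Let $X_S$ be the span of the gradients of the $f_i$ in $S$ and the differences of gradients of the $\phi_j$ in $S$. Differentiating the Lagrange system gives
$$\delta z\perp X_S,\qquad W\delta z+h_z'\theta\in X_S .$$
By (b), $\delta z\ne0$. Hence
$$\theta'(\partial_qF^S)\theta=\theta'h_z\,\delta z=-\delta z'\,W\delta z>0. \tag{12}$$
By compactness, $\theta'(\partial_qF^S)\theta$ remains positive at $(t,p(t))$ for $t$ near $t_0$, for all such $\theta$ and all $S$.

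Now apply Theorem 5 to each $u_i$. For $|\mu^c|$-almost every $t$ near $t_0$, and each $S$ with $F=F^S$ at $(t,p(t))$, the $i$th component of $(\partial_qF^S)\theta(t)$ is nonpositive whenever $u_i(t)=0$. For all other $i$, we have $\theta_i(t)=0$. So $\theta(t)'(\partial_qF^S)\theta(t)\le0$. In view of (12), $\mu^c$ must vanish near $t_0$. ∎

**THEOREM 10 (Saddle-point criterion).** *Let $\bar z$ be feasible for MP, and let Slater's condition hold. Assume one of the following:*

(i) *the data are as in Theorem 7, including A1;*

(ii) *the data are as in Theorem 8, including A1;*

(iii) *A2 holds, and all but countably many times are regular.*

*Then $\bar z$ solves MP if and only if $\bar z$ and some $\mu$ solve ISP. Moreover, every multiplier of $\bar z$ has the form required in ISP.*

*Proof.* Theorem 1 gives sufficiency and the existence of a measure multiplier. Theorems 7–9 show that every multiplier has zero Cantor part, since a Cantor part does not charge countable sets. ∎

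## 5. SHARPNESS OF THE HYPOTHESES

**THEOREM 11.** *Let $T=3$ and $m=n=1$, and let $\mu$ be any probability measure on $[2,3]$. There are programs of each of the following kinds that satisfy Slater's condition.*

(i) *For every $\alpha>1$: a program with $h=z$, $Z=[0,\infty)$ and a time-independent concave $C^1$ objective, whose only multiplier is $\mu$.*

(ii) *For every noninteger $\alpha>1$: a linear program with $h=z$, $Z=[0,2]$ and smooth $a,c$, whose only multiplier is $\mu$. The objective can instead be taken strictly concave and quadratic.*

(iii) *For every integer $\alpha\ge2$: a quadratic program over $[0,2]$ with constant matrices and polynomial $a,c$, which has $\mu$ among its multipliers.*

*Proof.* Put $p=I_-\mu$. This function is continuous and nonincreasing on $R$, and analytic on $(-\infty,2)$. In (i) and (ii), choose a smooth $u\ge0$ on $[0,3]$ with zero set $[2,3]$. Set $c=u-I_+\bar z$, with $\bar z$ as specified below. Then $\bar z+1$ verifies Slater's condition.

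(i) Take $\bar z(t)=4-t$, and define $\phi$ by $d\phi/dz=-p(4-z)$. Theorem 1 shows that $\mu$ is a multiplier. Since $\bar z$ is interior, any multiplier $\tilde\mu$ satisfies $I_-\tilde\mu=p$ on $[0,3]$. As it is carried by $[2,3]$, it equals $\mu$.

(ii) Take a nonzero $\bar z\in C_c^\infty(0,1)$ with $0\le\bar z\le1$. Choose a smooth $a$ with $a=-p$ on $[0,1]$ and $a\le-p$ on $[0,3]$. Let
$$\phi(t,z)=a(t)z-\epsilon(z-\bar z(t))^2,\qquad\epsilon\ge0 .$$
Again $\mu$ is a multiplier. Any multiplier $\tilde\mu$ is carried by $[2,3]$ and satisfies $I_-\tilde\mu=p$ where $\bar z>0$. By analyticity,
$$\int(\tau-t)^{\alpha-1}\,d(\mu-\tilde\mu)(\tau)=0\qquad(t<2).$$
Expand at $t=-\infty$. Since $\alpha$ is not an integer, no binomial coefficient vanishes. All moments of $\mu-\tilde\mu$ are therefore zero, and $\tilde\mu=\mu$.

(iii) Let $P$ be the polynomial that agrees with $p$ on $[0,2]$. Then $|p-P|\le1$ on $[2,3]$. Take
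$$h=(-1)^\alpha z,\qquad \phi=az-\tfrac12z^2,\qquad a=1-t-(-1)^\alpha P,$$
$$c(t)=\frac{(1-t)^{\alpha+1}}{(\alpha+1)!}-(-1)^\alpha\int_0^tk(t-s)(1-s)\,ds .$$
The function $\bar z=(1-t)_+$ maximizes $\phi+ph$ over $[0,2]$, and
$$u_{\bar z}(t)=(1-t)_+^{\alpha+1}/(\alpha+1)!.$$
So $\mu$ is a multiplier by Theorem 1. Slater's condition holds with $z=2$ for even $\alpha$, and with $z=0$ for odd $\alpha$. ∎

The programs in (i) satisfy the hypotheses of [18, Theorem 9], since Slater's condition implies Karlin's. Thus concavity alone does not restrict the type of the multiplier. Part (ii) shows that "entire" cannot be replaced by "smooth" in Theorem 7, and that condition (b) cannot be omitted from Theorem 9. Part (iii) shows that Theorem 7 fails at every integer order $\alpha\ge2$. Systems whose constraints have different noninteger orders are not covered by these results.

## REFERENCES

1. L. AMBROSIO, N. FUSCO, AND D. PALLARA, "Functions of Bounded Variation and Free Discontinuity Problems," Oxford Univ. Press, Oxford, 2000.
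2. A. V. ARUTYUNOV, S. E. ZHUKOVSKIY, AND B. MARINKOVIĆ, Theorems of the alternative for systems of convex inequalities, *Set-Valued Var. Anal.* **27** (2019), 51–70.
3. D. BALAGUÉ, J. A. CARRILLO, T. LAURENT, AND G. RAOUL, Dimensionality of local minimizers of the interaction energy, *Arch. Ration. Mech. Anal.* **209** (2013), 1055–1088.
4. J. F. BONNANS AND C. DE LA VEGA, Optimal control of state constrained integral equations, *Set-Valued Var. Anal.* **18** (2010), 307–326.
5. J. F. BONNANS, C. DE LA VEGA, AND X. DUPUIS, First- and second-order optimality conditions for optimal control problems of state constrained integral equations, *J. Optim. Theory Appl.* **159** (2013), 1–40.
6. J.-M. BONY, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* **14** (1981), 209–246.
7. H. BREZIS AND A. C. PONCE, Kato's inequality when $\Delta u$ is a measure, *C. R. Math. Acad. Sci. Paris* **338** (2004), 599–604.
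8. J. A. CARRILLO AND R. SHU, From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials, arXiv:2107.05079.
9. W. W. HAGER, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.* **17** (1979), 321–338.
10. D. G. LUENBERGER, "Optimization by Vector Space Methods," Wiley, New York, 1969.
11. J. MOON, Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels, arXiv:2203.05165.
12. M. C. PULLAN, A duality theory for separated continuous linear programs, *SIAM J. Control Optim.* **34** (1996), 931–965.
13. H. ROBBINS, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* **31** (1980), 85–99.
14. S. M. ROBINSON, Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.
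15. R. T. ROCKAFELLAR AND R. J.-B. WETS, "Variational Analysis," Springer, Berlin, 1998.
16. S. G. SAMKO, A. A. KILBAS, AND O. I. MARICHEV, "Fractional Integrals and Derivatives," Gordon and Breach, Yverdon, 1993.
17. E. SHINDIN AND G. WEISS, Symmetric strong duality for a class of continuous linear programs with constant coefficients, arXiv:1403.0112.
18. C. SINGH AND W. H. FARR, Saddle-point optimality criteria of continuous time programming without differentiability, *J. Math. Anal. Appl.* **59** (1977), 442–453.
19. W. F. TYNDALL, A duality theorem for a class of continuous linear programming problems, *SIAM J. Appl. Math.* **13** (1965), 644–666.
20. L. VESELÝ AND L. ZAJÍČEK, Delta-convex mappings between Banach spaces and applications, *Dissertationes Math.* **289** (1989).
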